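\documentclass[a4paper,12pt]{article}

\usepackage{amsthm,amsmath,amssymb,bbm}
\usepackage[round]{natbib}
\usepackage[margin=2.5cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\law}{\mathcal{L}}

\begin{document}

\title{From T-calibration to correct specification\\ in semi-parametric models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a model with an intercept, a parameter that is optimal under all consistent loss functions is known to yield calibrated predictions. We show that, in smooth models, such a parameter is even correctly specified given the predictions and the gradient of the model, except on intervals where the distribution of the predictions has a positive density. For means and quantiles, we determine the exceptional set exactly, for every compactly supported distribution of the predictions.
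\end{abstract}

\section{Introduction}

A prediction $Z$ for the mean of an outcome $Y$ is \emph{calibrated} if
\[
\E(Y\mid Z)=Z \quad\text{almost surely;}
\]
see \citet{GneitingResin2023}. If $Z=m(X;\beta^*)$ comes from a model $m(x;\beta)$, $\beta\in\Theta$, with covariates $X$, one would prefer the much stronger property $\E(Y\mid X)=Z$ of \emph{correct specification}. We describe our results for the mean first and turn to general identifiable functionals afterwards.

Subject to mild regularity, the consistent loss functions for the mean are the Bregman losses
\[
L_\phi(z,y)=\phi(y)-\phi(z)-\phi'(z)(y-z)
\]
with convex $\phi$ \citep{Savage1971,Gneiting2011}. Call $\beta^*$ \emph{universally optimal} if it minimizes $\E L_\phi(m(X;\beta),Y)$ for all $\phi$ at once. The true parameter of a correctly specified model is universally optimal, whereas under misspecification the minimizer tends to vary with $\phi$ \citep{Patton2020}. \citet{MuhlemannZiegel2025} ask whether universal optimality, conversely, implies correct specification. They observe that it does not if the model ignores part of the information in $X$. Their main result, Theorem 3.2, states that it implies calibration if the model is closed under small shifts. This gives correct specification when $\E(Y\mid X)$ is a function of $Z$, but it says nothing about variation within the level sets of $Z$.

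In this paper, we show that much more is true, and that how much depends on the distribution $\mu$ of $Z$. Consider linear or generalized linear models with bounded covariates. Let $U$ be the union of all open intervals on which the absolutely continuous part of $\mu$ has an almost everywhere positive density. Our main theorem implies that a universally optimal parameter satisfies
\begin{equation}\label{eq:intro}
\E(Y\mid X)=Z\quad\text{almost surely on }\{Z\in B\}
\end{equation}
for every Borel set $B$ that meets $U$ in a Lebesgue null set. Conversely, for every compactly supported $\mu$ there is a linear model with a universally optimal parameter for which \eqref{eq:intro} fails for all other $B$. Hence, \emph{universal optimality forces correct specification in all such models with $Z\sim\mu$ if and only if $U$ is empty}. This covers all discrete covariates, however many covariate values share a prediction. It also covers singular continuous $\mu$, and densities that live on a nowhere dense set. For polynomial regression in one bounded covariate, universal optimality and correct specification turn out to be equivalent for every design.

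Other links between loss minimization and calibration have been studied for binary outcomes. \citet{BlasiokETAL2023} and \citet{GopalanETAL2025} bound calibration errors in terms of the gain from post-processing the predictions. \citet{GopalanKimReingold2023} characterize multicalibration \citep{HebertJohnsonETAL2018} by optimality against a competitor that is chosen separately on each level set of $Z$. \citet{CasacubertaETAL2026} show that a predictor from outside the model can compete with the model under all proper losses without being calibrated. These results concern calibration or multicalibration rather than correct specification. The latter is related to invariance under reweighting by arbitrary functions of $X$ \citep{BujaETAL2019}. To first order, however, a change of the loss function only reweights by a function of $Z$, so \eqref{eq:intro} requires a different argument. Ours is a monotonicity formula, obtained by moving the parameter and the threshold of an elementary loss function \citep{EhmETAL2016} simultaneously.

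Section \ref{sec:def} fixes the notation. Section \ref{sec:cal} derives the first order conditions, which contain the theorem of \citet{MuhlemannZiegel2025}. The main result is proved in Section \ref{sec:spec}, and Section \ref{sec:sharp} shows that it is sharp. Section \ref{sec:disc} mentions what remains open.

\section{Identifiable functionals and universal optimality}\label{sec:def}

We use the framework of \citet{JordanETAL2022}. Let $V:\R\times\R\to\R$ be measurable, and increasing and left-continuous in its first argument. Let $\mathcal P$ be the class of distributions $P$ under which all $V(z,\cdot)$ are integrable, and put $\bar V(z,P)=\int V(z,y)\diff P(y)$. The functional induced by the identification function $V$ is the interval $T(P)$ with endpoints $\sup\{z\mid\bar V(z,P)<0\}$ and $\inf\{z\mid \bar V(z,P)>0\}$. Writing $z+$ for limits from the right, we have for $z\in\R$
\begin{equation}\label{eq:T}
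z\in T(P)\iff \bar V(z,P)\le0\le\bar V(z+,P).
\end{equation}
The mean corresponds to $V(z,y)=z-y$, and the $\alpha$-quantile, $\alpha\in(0,1)$, to $V(z,y)=\one\{y<z\}-\alpha$. The elementary loss functions
\[
S_\eta(z,y)=(\one\{\eta\le z\}-\one\{\eta\le y\})V(\eta,y),\quad\eta\in\R,
\]
are consistent for $T$. For means, expectiles and quantiles, their mixtures exhaust the regular consistent loss functions \citep{EhmETAL2016}.

Let $Y$ be real-valued and let $m(x;\beta)$, $\beta\in\Theta$, be a real-valued model. All conditional distributions of $Y$ that occur below are assumed to lie in $\mathcal P$, which is automatic if $\law(Y)\in\mathcal P$. We write $T(Y|X)=T(\law(Y|X))$ and $\bar V(\eta|X)=\bar V(\eta,\law(Y|X))$, and likewise for other conditioning variables. Throughout, $Z=m(X;\beta^*)$. We say that $\beta^*$ is \emph{T-calibrated} if $Z\in T(Y|Z)$ a.s., and \emph{correctly specified} if $Z\in T(Y|X)$ a.s.

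\begin{definition}
The parameter $\beta^*$ is \emph{universally optimal} if, for each $\eta\in\R$, the expected loss $\E S_\eta(Z,Y)$ is finite and no $\beta\in\Theta$ achieves a smaller one.
\end{definition}

A universally optimal parameter satisfies
\begin{equation}\label{eq:opt}
\E\big[(\one\{\eta\le m(X;\beta)\}-\one\{\eta\le Z\})V(\eta,Y)\big]\ge0
\end{equation}
for all $\beta$ and $\eta$ for which the integrand is integrable. If $\law(Y)\in\mathcal P$, integrability always holds, $V(\eta,Y)$ may be replaced by $\bar V(\eta|X)$, and \eqref{eq:opt} is equivalent to universal optimality. In that case, \eqref{eq:T} shows that every correctly specified parameter is universally optimal.

\section{T-calibration along feasible directions}\label{sec:cal}

Instead of shifts, we allow any direction in which the model can move.

\begin{definition}
A real random variable $h$ is a \emph{feasible direction} at $\beta^*$ if there are $t_n\downarrow0$ and $\beta_n\in\Theta$ such that, with $Z_n=m(X;\beta_n)$,
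\begin{enumerate}
\item[(i)] $h_n=(Z_n-Z)/t_n\to h$ almost surely;
\item[(ii)] for each $k\in\mathbb N$ there is an integrable $M_k\ge0$ with $|h_nV(\eta,Y)|\le M_k$ for all $n$ and all $\eta\in[-k,k]$ between $Z$ and $Z_n$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:first}
Let $\beta^*$ be universally optimal and let $h$ be a feasible direction. Then $\Xi=h^+V(Z+,Y)-h^-V(Z,Y)$ is integrable on each event $\{|Z|\le k\}$, and
\[
\E(\Xi\mid Z)\ge0\quad\text{a.s.}
\]
In particular, if $c(Z)$ and $-c(Z)$ are feasible for a Borel function $c$, then $Z\in T(Y|Z)$ a.s.\ on $\{c(Z)\ne0\}$.
\end{theorem}

\begin{remark}
\citet[Theorem 3.2]{MuhlemannZiegel2025} assume that the model is closed under small shifts and that $V(Z\pm\epsilon',Y)$ are integrable for some $\epsilon'>0$. Then $\pm1$ are feasible with $M_k=|V(Z-\epsilon',Y)|+|V(Z+\epsilon',Y)|$, so their theorem is the case $c=1$. For general $h$, the conclusion is a form of multicalibration for the functional $T$; compare \citet{NoarovRoth2023}. The proof is the usual first variation argument.
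\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:first}]
Let $w\ge0$ be continuous with support in $[-k,k]$, and set
\begin{align*}
I_n&=\frac1{t_n}\int w(\eta)(\one\{\eta\le Z_n\}-\one\{\eta\le Z\})V(\eta,Y)\diff\eta\\
&=h_n\int_0^1w(Z+st_nh_n)V(Z+st_nh_n,Y)\diff s.
\end{align*}
By (ii), this is bounded by $\|w\|_\infty M_k$, even with absolute values inside the integral. Fubini's theorem and \eqref{eq:opt} give $\E I_n\ge0$. Distinguishing the cases $h>0$, $h<0$ and $h=0$, we see that $I_n\to w(Z)\Xi$ almost surely. By dominated convergence, $w(Z)\Xi$ is integrable and has non-negative mean. Since $w$ is arbitrary, the first claim follows. On $\{c(Z)\neq0\}$, the directions $\pm c(Z)$ yield $\bar V(Z|Z)\le0\le\bar V(Z{+}\,|Z)$, and \eqref{eq:T} applies.
\end{proof}

\section{Correctly specified models}\label{sec:spec}

From now on, $\Theta\subseteq\R^d$. Misspecification is measured by the residual
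\[
R=\bar V(Z|X),
\]
which equals $Z-\E(Y|X)$ for the mean.

\begin{assumption}\label{assu}
We have $\law(Y)\in\mathcal P$, and $\Theta$ contains the closed ball of some radius $\epsilon\in(0,1]$ around $\beta^*$. There are $\sigma(X)$-measurable $D\in\R^d$, $K\ge0$ and $\Lambda\ge0$ such that $R$ and $\Lambda$ are integrable and, almost surely,
\begin{align}
|m(X;\beta^*+u)-Z-u^\top D|&\le K|u|^2, && |u|\le\epsilon,\label{eq:taylor}\\
|\bar V(\eta|X)-R|&\le\Lambda|\eta-Z|, && \eta\in\R.\label{eq:lip}
\end{align}
\end{assumption}

Thus $D$ is the gradient of the model at $\beta^*$. No intercept is required. Condition \eqref{eq:lip} always holds for means and expectiles, and it holds for quantiles if the conditional densities of $Y$ are bounded by $\Lambda$.

Let $\lambda$ be Lebesgue measure, to which ``a.e.''\ and ``null set'' always refer. Let $\mu$ be the distribution of $Z$, and let $p$ be a finite density of the absolutely continuous part of $\mu$. With $I$ ranging over open intervals, define
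\[
U=\bigcup\{I\mid p>0\text{ a.e.\ on }I\},\qquad
U_0=\bigcup\{I\mid \operatorname{ess\,inf}_I p>0\}\subseteq U.
\]
Countably many intervals suffice to cover $U$, so $p>0$ a.e.\ on $U$.

\begin{theorem}\label{thm:main}
Let $\beta^*$ be universally optimal and let Assumption \ref{assu} hold. Let $B\subseteq\R$ be a Borel set such that one of the following conditions is met:
\begin{enumerate}
\item[(a)] $D$ and $K$ are bounded, and $\lambda(B\cap U)=0$;
\item[(b)] $D$, $K$ and $R$ are bounded, and $\lambda(B\cap U_0)=0$;
\item[(c)] $|R|(|D|+K)$ and $\Lambda(|D|+K)^2$ are integrable, and $\lambda(B)=0$.
\end{enumerate}
Then
\[
Z\in T(Y|Z,D)\quad\text{a.s.\ on }\{Z\in B,\ D\ne0\}.
\]
\end{theorem}

\begin{remark}
If $U=\emptyset$, one can take $B=\R$ in (a). This happens whenever $\mu$ is singular or concentrated on a nowhere dense set. For any $\mu$, one can take for $B$ a null set that carries the singular part of $\mu$, including all atoms. For quantiles, $R$ is always bounded. Conditioning on $(Z,D)$ and excluding $D=0$ takes care of the counterexamples of \citet{MuhlemannZiegel2025}, in which the model ignores a covariate or cannot move at all. In a generalized linear model with intercept, $D\neq0$ and $\sigma(Z,D)=\sigma(X)$.
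\end{remark}

Parts (a) and (b) rest on two lemmas. In both, $\beta^*$ is universally optimal and Assumption \ref{assu} holds with bounded $D$ and $K$. We fix $u\in\R^d$ so small that, almost surely,
\begin{equation}\label{eq:small}
|u|\le\epsilon,\qquad |u^\top D|\le1/4,\qquad K|u|^2\le1/4,
\end{equation}
and put $h=u^\top D$. The directions $\pm h$ are feasible with $\beta_n=\beta^*\pm u/n$ and $M_k=|V(-k,Y)|+|V(k,Y)|$. By \eqref{eq:lip}, we have $\bar V(Z{+}\,|X)=R$. Therefore, Theorem \ref{thm:first} gives
\begin{equation}\label{eq:orth}
\E(Rh\mid Z)=0\quad\text{a.s.}
\end{equation}
Define
\[
\kappa(s,h)=\Big(1-\frac{1-h}{s}\Big)\big(\one\{s\ge1-h\}-\one\{s\ge1\}\big)
\]
for $s>0$, and $\kappa(s,h)=0$ for $s\le0$. As a function of $s$, this kernel is bounded by $1$ in absolute value, vanishes outside $[3/4,5/4]$, and is continuous except at $s=1$. Its integral is
\begin{equation}\label{eq:psi}
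\psi(h)=\int\kappa(s,h)\diff s=h+(1-h)\log(1-h)=\sum_{j\ge2}\frac{h^j}{j(j-1)}.
\end{equation}
Finally, let $\nu(A)=\E[(\Lambda+|R|)\one\{Z\in A\}]$, which is a finite measure, and for $\tau>0$ set
\[
Q^\pm_\tau(z)=\frac1\tau\,\E\Big[R\,\kappa\Big(\pm\frac{Z-z}{\tau},h\Big)\Big],\qquad
\omega_\tau(z)=\nu([z-2\tau,z+2\tau]).
\]
The first lemma says that the local averages $Q_\tau^\pm$ of the residual are almost monotone in the bandwidth.

\begin{lemma}\label{lem:mono}
For all $z\in\R$ and $0<\delta<\tau\le1$,
\[
Q^+_\delta(z)\ge Q^+_\tau(z)-\omega_\tau(z),\qquad Q^-_\delta(z)\le Q^-_\tau(z)+\omega_\tau(z).
\]
\end{lemma}

\begin{proof}
We treat both signs together. Put $\Gamma=\pm(Z-z)$, and for $t\in(0,1]$ let
\[
\eta=z\pm t,\qquad Z'=m(X;\beta^*\pm tu),\qquad Z''=Z\pm th.
\]
Then $\eta-Z=\pm(t-\Gamma)$ and $\eta-Z''=\pm(t(1-h)-\Gamma)$. By \eqref{eq:taylor} and \eqref{eq:small}, $|Z'-Z''|\le t^2/4$ and $|Z'-Z|\le t/2$. Hence $\one\{\eta\le Z'\}$ can differ from $\one\{\eta\le Z\}$ only if $|\eta-Z|\le t/2$, and from $\one\{\eta\le Z''\}$ only if $|\eta-Z''|\le t^2/4$. In \eqref{eq:opt}, we first replace $\bar V(\eta|X)$ by $R$, using \eqref{eq:lip}, and then $Z'$ by $Z''$. This yields
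\begin{equation}\label{eq:err}
0\le\E\big[R(\one\{\eta\le Z''\}-\one\{\eta\le Z\})\big]+\E e_t,
\end{equation}
where
\[
e_t=\frac{\Lambda t}{2}\one\{|\Gamma-t|\le t/2\}+|R|\one\{|\Gamma-t(1-h)|\le t^2/4\}.
\]
We integrate \eqref{eq:err} over $t\in[\delta,\tau]$ with weight $t^{-2}$.

Both events in $e_t$ imply $t/2\le\Gamma\le3t/2$, that is, $t\in[2\Gamma/3,2\Gamma]$. The first term of $e_t$ therefore contributes at most $(\Lambda/2)\log3\le\Lambda$. On the second event, $|1/t-(1-h)/\Gamma|\le t/(4\Gamma)\le1/2$. So $1/t$ is confined to an interval of length one, and the second term contributes at most $|R|$. Both terms vanish for all $t\le\tau$ unless $|Z-z|\le2\tau$. Thus,
\[
\int_\delta^\tau \E e_t\,\frac{\diff t}{t^2}\le\omega_\tau(z).
\]

For all but at most two values of $t$, the difference of indicators in \eqref{eq:err} equals $\pm\chi_t$, where $\chi_t=\one\{t(1-h)\le\Gamma\}-\one\{t\le\Gamma\}$. We compute
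\begin{align*}
\int_\delta^\infty\chi_t\,\frac{\diff t}{t^2}
&=\Big(\frac1\delta-\frac{1-h}\Gamma\Big)\one\{\Gamma\ge\delta(1-h)\}-\Big(\frac1\delta-\frac1\Gamma\Big)\one\{\Gamma\ge\delta\}\\
&=\frac1\delta\kappa\Big(\frac\Gamma\delta,h\Big)+\frac h\Gamma\one\{\Gamma\ge\delta\}.
\end{align*}
Subtracting the same identity for $\tau$, we obtain
\[
\E\Big[R\int_\delta^\tau\chi_t\,\frac{\diff t}{t^2}\Big]=Q^\pm_\delta(z)-Q^\pm_\tau(z)+\E\Big[\frac{Rh}{\Gamma}\one\{\delta\le\Gamma<\tau\}\Big].
\]
The last expectation vanishes by \eqref{eq:orth}, because $\Gamma$ is a function of $Z$. Altogether, $0\le\pm(Q_\delta^\pm(z)-Q_\tau^\pm(z))+\omega_\tau(z)$.
\end{proof}

As is familiar from geometric measure theory, a monotonicity formula makes the limiting density semicontinuous. Here, we have one formula for each direction of semicontinuity.

\begin{lemma}\label{lem:cont}
The signed measure $\rho(A)=\E[R\psi(h)\one\{Z\in A\}]$ is absolutely continuous, with essentially bounded density
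\begin{equation}\label{eq:f}
f(z)=p(z)\,\E(R\psi(h)\mid Z=z).
\end{equation}
Moreover, there is a set $C\subseteq\R$ with null complement such that the restriction of $f$ to $C$ is continuous.
\end{lemma}

\begin{proof}
Let $w\ge0$ be continuous with compact support. As $\delta\downarrow0$,
\[
\int w(z)Q_\delta^\pm(z)\diff z=\E\Big[R\int w(Z\mp\delta s)\kappa(s,h)\diff s\Big]\to\int w\diff\rho.
\]
By Lemma \ref{lem:mono}, for each $\tau\in(0,1]$,
\[
\int w\,(Q^+_\tau-\omega_\tau)\diff\lambda\le\int w\diff\rho\le\int w\,(Q^-_\tau+\omega_\tau)\diff\lambda .
\]
The functions $Q_\tau^\pm$ and $\omega_\tau$ are bounded. Hence $\rho$ has a bounded density, which must agree a.e.\ with \eqref{eq:f}, and
\begin{equation}\label{eq:sandwich}
Q_\tau^+-\omega_\tau\le f\le Q_\tau^-+\omega_\tau\quad\text{a.e.}
\end{equation}

Next, we show that these bounds become tight as $\tau\downarrow0$. Let $N$ be a Borel null set that carries the singular part of $\mu$. The contribution of $\{Z\in N\}$ to $Q_\tau^\pm(z)$ is at most $\nu(N\cap[z-2\tau,z+2\tau])/\tau$ in absolute value. This tends to zero a.e., since a singular measure has derivative zero a.e.\ \citep[Chapter 7]{Rudin1987}. The contribution of $\{Z\notin N\}$ is
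\[
\int_{3/4}^{5/4}q(z\pm\tau s,s)\diff s,\qquad q(y,s)=p(y)\,\E(R\kappa(s,h)\mid Z=y),
\]
where we use a regular conditional distribution of $(R,h)$ given $Z$. We have $\|q(\cdot,s)\|_{L^1(\lambda)}\le\E|R|$ and $\int q(\cdot,s)\diff s=f$ a.e. The $L^1(\lambda)$-distance between this contribution and $f$ is thus at most
\[
\int_{3/4}^{5/4}\|q(\cdot\pm\tau s,s)-q(\cdot,s)\|_{L^1(\lambda)}\diff s.
\]
This tends to zero by continuity of translations in $L^1$ and dominated convergence. Consequently, $Q^+_{\tau_n}\to f$ and $Q^-_{\tau_n}\to f$ a.e.\ along some sequence $\tau_n\downarrow0$. Also, $\omega_{\tau_n}(z)\to0$ unless $z$ is an atom of $\mu$.

By dominated convergence, $Q_\tau^\pm$ and $\omega_\tau$ are continuous at $z$ unless one of the points $z\pm\tau$, $z\pm2\tau$ is an atom of $\mu$. So there is a set $C$ with null complement on which all $Q^\pm_{\tau_n}$ and $\omega_{\tau_n}$ are continuous and, by \eqref{eq:sandwich},
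\[
f=\sup_n\,(Q^+_{\tau_n}-\omega_{\tau_n})=\inf_n\,(Q^-_{\tau_n}+\omega_{\tau_n}).
\]
The restriction of $f$ to $C$ is therefore both lower and upper semicontinuous.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We claim that in all three cases
\begin{equation}\label{eq:char}
\E\big[R\,(e^{iu^\top D}-1)\one\{Z\in A\}\big]=0\quad\text{for all }u\in\R^d\text{ and Borel }A\subseteq B.
\end{equation}
The theorem then follows by the device of \citet{CramerWold1936}. Indeed, \eqref{eq:char} says that the finite signed measure $F\mapsto\E[R\one\{Z\in A,D\in F\}]$ on $\R^d$ has a constant Fourier transform, so it is concentrated at the origin. As $A\subseteq B$ is arbitrary, $\E(R\mid Z,D)=0$ a.s.\ on $\{Z\in B,D\ne0\}$. On each event $\{|Z|\le k\}$, the variable $V(Z,Y)$ is integrable, and the tower property gives $\E(R\mid Z,D)=\bar V(Z|Z,D)$. Now \eqref{eq:T} yields the assertion.

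\emph{Cases (a) and (b).} Let $u$ satisfy \eqref{eq:small}, and take $f$ and $C$ from Lemma \ref{lem:cont}. If $z\in C$ and $f(z)\ne0$, then $|f|\ge|f(z)|/2$ a.e.\ on an open interval $I$ containing $z$. By \eqref{eq:f}, $p>0$ a.e.\ on $I$, and so $z\in U$. If $R$ is bounded, then \eqref{eq:f} even gives $\operatorname{ess\,inf}_Ip>0$, and so $z\in U_0$. In either case, $f=0$ a.e.\ on $B$, that is,
\[
\E[R\psi(u^\top D)\one\{Z\in A\}]=0\quad\text{for all Borel }A\subseteq B.
\]
The same holds for $su$ with $|s|\le1$. Expanding in powers of $s$ by \eqref{eq:psi}, we find $\E[R(u^\top D)^j\one\{Z\in A\}]=0$ for all $j\ge2$, while $j=1$ is covered by \eqref{eq:orth}. By homogeneity, these identities hold for all $u\in\R^d$. Since $D$ is bounded, summing the exponential series gives \eqref{eq:char}.

\emph{Case (c).} For $|u|\le\epsilon$, let $\Delta_u(\eta)\ge0$ be the left-hand side of \eqref{eq:opt} with $\beta=\beta^*+u$, and put $c=\E[|R|K+\Lambda(|D|+K)^2]$. We have $|m(X;\beta^*+u)-Z|\le(|D|+K)|u|$. Hence Fubini's theorem, \eqref{eq:taylor} and \eqref{eq:lip} give
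\begin{equation}\label{eq:fourier}
\Big|\int e^{i\xi\eta}\Delta_u(\eta)\diff\eta-\E\Big[R\int_Z^{Z+u^\top D}e^{i\xi\eta}\diff\eta\Big]\Big|\le c|u|^2,\quad\xi\in\R.
\end{equation}
For $\xi=0$, this shows that $u^\top\E(RD)\ge-c|u|^2$ for all small $u$. Therefore $\E(RD)=0$, and in turn $\int\Delta_u\diff\lambda\le c|u|^2$. Because $\Delta_u$ is non-negative, the first integral in \eqref{eq:fourier} is then bounded by $c|u|^2$ in modulus for every $\xi$, and
\[
\big|\E[Re^{i\xi Z}(e^{i\xi u^\top D}-1)]\big|\le2c|\xi||u|^2.
\]
Now let $u\in\R^d$ be arbitrary, and apply this bound to $u/\xi$ for $|\xi|>|u|/\epsilon$:
\[
\big|\E[Re^{i\xi Z}(e^{iu^\top D}-1)]\big|\le2c|u|^2/|\xi|.
\]
The finite complex measure $A\mapsto\E[R(e^{iu^\top D}-1)\one\{Z\in A\}]$ thus has a square integrable Fourier transform. By Plancherel's theorem it is absolutely continuous, which proves \eqref{eq:char}.
\end{proof}

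\begin{remark}
The argument also limits the misspecification on $U$. In a linear model for the mean with bounded covariates and $\Theta=\R^d$, we have $Z'=Z''$ and $\Lambda=1$ in the proof of Lemma \ref{lem:mono}. The second term of $e_t$ is then not needed, and \eqref{eq:sandwich} holds for all $\tau>0$ with $1$ in place of $\omega_\tau$. Letting $\tau\to\infty$ gives
\[
p(z)\,\big|\E((Y-Z)\psi(h)\mid Z=z)\big|\le1\quad\text{a.e.}
\]
The more concentrated the predictions are, the less room there is for misspecification.
\end{remark}

For standard models, we obtain an equivalence.

\begin{corollary}\label{cor:iff}
Let $X$ be bounded, let $\law(Y)\in\mathcal P$, and let $\bar V(\cdot|X)$ be Lipschitz continuous with an integrable Lipschitz constant. Let $g\in C^2(\R)$ with $g'>0$, let $k\ge1$ and $\Theta=\R^{k+1}$. Suppose that one of the following holds:
\begin{enumerate}
\item[(i)] $X\in\R^k$, $m(x;\beta)=g(\beta_0+\beta_1x_1+\dots+\beta_kx_k)$, and either $U=\emptyset$, or $U_0=\emptyset$ and $R$ is bounded;
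\item[(ii)] $X\in\R$ and $m(x;\beta)=g(\beta_0+\beta_1x+\dots+\beta_kx^k)$.
\end{enumerate}
Then $\beta^*$ is universally optimal if and only if it is correctly specified.
\end{corollary}

\begin{proof}
Sufficiency of correct specification was noted in Section \ref{sec:def}. Conversely, let $\beta^*$ be universally optimal. Since $Z$ is bounded, $R$ is integrable, and Assumption \ref{assu} holds with bounded $D$ and $K$. The gradient $D$ is $g'(g^{-1}(Z))$ times $(1,X_1,\dots,X_k)$ or $(1,X,\dots,X^k)$, respectively. So $D\neq0$ and $\sigma(Z,D)=\sigma(X)$. Theorem \ref{thm:main} with $B=\R$ settles (i), and also (ii) if the polynomial given by $\beta^*$ is constant. Otherwise, the conditional distribution of $X$ given $Z$ is supported on at most $k$ points. By \eqref{eq:orth}, $\E(RX^j\mid Z)=0$ for $j=0,\dots,k$. As $R$ is a function of $X$ and Vandermonde matrices are invertible, $R=0$ almost surely.
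\end{proof}

\section{Universally optimal parameters in misspecified models}\label{sec:sharp}

We now show that $U$ and $U_0$ are the right exceptional sets for each individual distribution of the predictions. Let $\mu$ be any distribution on $\R$ with compact support. Let $Z\sim\mu$, let $W$ be independent of $Z$ and uniform on $\{-1,0,1\}$, and consider
\begin{equation}\label{eq:model}
X=(Z,W),\qquad m((z,w);\beta)=\beta_0+\beta_1z+\beta_2w,\qquad\Theta=\R^3,\qquad\beta^*=(0,1,0).
\end{equation}
Here, $D=(1,Z,W)$ is bounded and $K=0$. Fix a Borel null set $N$ that carries the singular part of $\mu$ and contains $U\cap\{p=0\}$.

\begin{theorem}\label{thm:sharp}
Consider the model \eqref{eq:model}.
\begin{enumerate}
\item[(a)] If $T$ is the mean, there is an integrable $Y$ such that Assumption \ref{assu} holds, $\beta^*$ is universally optimal, and $Z\notin T(Y|X)$ a.s.\ on $\{Z\in U\setminus N\}$.
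\item[(b)] If $T$ is the mean or a quantile, there is a bounded $Y$ with the same properties for $U_0$ in place of $U$.
\end{enumerate}
\end{theorem}

\begin{remark}
If $\lambda(B\cap U)>0$, then $\mu(B\cap U\setminus N)>0$, and similarly for $U_0$. Thus, for every compactly supported $\mu$, the conditions on $B$ in Theorem \ref{thm:main}(a) and (b) are necessary as well as sufficient.
\end{remark}

The density $p$ may be very irregular, so the residual has to be chosen with some care. Let $\mu_1\le\mu$ be the measure with density $\min(p,1)$. For a bounded interval $J$, write $J_l$ and $J_r$ for its left and right half.

\begin{lemma}\label{lem:bump}
There is a continuous function $a\ge0$ with $\{a>0\}=U$ such that, for all bounded intervals $J$,
\begin{equation}\label{eq:haar}
\Big|\int_{J_l}a\diff\lambda-\int_{J_r}a\diff\lambda\Big|\le\frac{\mu_1(J)^2}4,\qquad\int a\diff\lambda\le\frac{\mu_1(\R)^2}4.
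\end{equation}
There is also a continuous $a\ge0$ satisfying \eqref{eq:haar} with $\{a>0\}=U_0$ and $a\le p$ a.e.
\end{lemma}

\begin{proof}
We may assume that $J$ is closed. Let $F_n$ be the closed set of all $z$ such that $\mu_1(J)\ge\min(\lambda(J),1)/n$ for every compact interval $J$ containing $z$. The sets $F_n$ increase. Their union contains every Lebesgue point of $\min(p,1)$ at which $p>0$, and hence almost all of $U$.

Let $z_0\in U$, and choose a bounded open interval $I$ with $z_0\in I\subseteq U$. For some $n$, both $F^-=F_n\cap I\cap(-\infty,z_0)$ and $F^+=F_n\cap I\cap(z_0,\infty)$ have positive measure. Put
\[
a_0(z)=\frac{\lambda(F^-\cap(-\infty,z])}{\lambda(F^-)}-\frac{\lambda(F^+\cap(-\infty,z])}{\lambda(F^+)}.
\]
Then $0\le a_0\le1$, $a_0(z_0)=1$, $a_0$ vanishes outside $I$, and $a_0$ is Lipschitz with some constant $c$. If $J$ does not meet $F_n$, then $a_0$ is constant on $J$. If it does, then
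\[
\Big|\int_{J_l}a_0\diff\lambda-\int_{J_r}a_0\diff\lambda\Big|\le\min\big(c\lambda(J)^2,\lambda(I)\big)\le\max(c,\lambda(I))\,n^2\mu_1(J)^2.
\]
Hence $\gamma a_0$ satisfies \eqref{eq:haar} for some $\gamma\in(0,1]$. Countably many of the functions obtained in this way, say $a_1,a_2,\dots$, have positivity sets that cover $U$. Then $a=\sum_j2^{-j}a_j$ is as required. If $U=\emptyset$, take $a=0$.

For the second statement, let $z_0\in U_0$, choose $I$ with $\operatorname{ess\,inf}_Ip>0$, and require in addition that $\gamma\le\operatorname{ess\,inf}_Ip$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Take $a$ from the first statement of Lemma \ref{lem:bump} for (a), and from the second for (b). Define
\[
r=(3W^2-2)\frac{a(Z)}{p(Z)}\quad\text{on }\{Z\in U\setminus N\},
\]
and $r=0$ otherwise. Then $\E|r|\le2\int a\diff\lambda<\infty$, $\E(r\mid Z)=0$, and $r\neq0$ on $\{a(Z)>0,Z\notin N\}$. In case (b), $|r|\le2$ almost surely.

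For the mean, let $Y=Z+r$. Only \eqref{eq:opt} needs to be verified. Fix $\beta$ and $\eta$, and put $A_w=\{z\mid\eta\le\beta_0+\beta_1z+\beta_2w\}$. Three times the left-hand side of \eqref{eq:opt} equals
\begin{equation}\label{eq:excess}
\sum_{w=-1}^1\int_{A_w\triangle[\eta,\infty)}|z-\eta|\diff\mu(z)-\int(\one_{A_{-1}}-2\,\one_{A_0}+\one_{A_1})\,a\diff\lambda.
\end{equation}
The set $J=A_{-1}\triangle A_1$ is covered by the two sets $A_{\pm1}\triangle[\eta,\infty)$. Since $\mu_1\le\mu$ and $\mu_1\le\lambda$, the sum in \eqref{eq:excess} is at least
\[
\int_J|z-\eta|\diff\mu_1(z)\ge\int_0^\infty(\mu_1(J)-2s)^+\diff s=\frac{\mu_1(J)^2}{4}.
\]
If $\beta_1\ne0$, the $A_w$ are half-lines with the same orientation and equally spaced endpoints. Then $J$ is a bounded interval, and $\one_{A_{-1}}-2\,\one_{A_0}+\one_{A_1}=\pm(\one_{J_l}-\one_{J_r})$ a.e. If $\beta_1=0$, then either the three sets coincide and this function vanishes, or $J=\R$ and the function is a constant $\pm1$. In all cases, \eqref{eq:haar} shows that \eqref{eq:excess} is non-negative.

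For the $\alpha$-quantile, suppose that $|Z|\le k$. Let $Y=Z+r+b(\zeta-\alpha)$, where $\zeta$ is uniform on $[0,1]$ and independent of $X$, and $b=(2k+4)/\min(\alpha,1-\alpha)$. Then $T(Y|X)=\{Z+r\}$, and \eqref{eq:lip} holds with $\Lambda=1/b$. For $|\eta|\le k+2$, we have $\bar V(\eta|X)=(\eta-Z-r)/b$, so \eqref{eq:opt} follows from the case of the mean. For $|\eta|>k+2$, $\bar V(\eta|X)$ has the sign of $\eta-Z$, and \eqref{eq:opt} is immediate.
\end{proof}

Three examples complete the picture.

\begin{example}
Corollary \ref{cor:iff}(ii) has no analogue for two or more continuous covariates. Let $X\in\R^k$, $k\ge2$, be bounded, with a density that is bounded away from zero on some ball. Let $\beta^*$ be any parameter with non-zero slope in the linear model for the mean. After an affine change of coordinates, $X_1=Z$ and the density is bounded away from zero on $I\times[-2,2]^{k-1}$ for some interval $I$. Take $(\tilde Z,W,\tilde Y)$ from Theorem \ref{thm:sharp}(b) with $\tilde Z$ uniform on $I$, and set $\tilde X=(\tilde Z,W+O_2,O_3,\dots,O_k)$, where the $O_j$ are uniform on $[0,1/2]$ and independent of everything else. Conditioning on the $O_j$ shows that \eqref{eq:opt} holds for $(\tilde X,\tilde Y)$.

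The distribution of $X$ is a mixture of that of $\tilde X$, with positive weight, and of a second distribution. Use the outcome $\tilde Y$ in the first component and $Y=Z$ in the second. Since \eqref{eq:opt} is linear in the joint distribution, $\beta^*$ is universally optimal. It is misspecified, because $\tilde Y-\tilde Z$ is a non-zero function of $\tilde X$.
\end{example}

\begin{example}
Condition \eqref{eq:lip} cannot be omitted from Theorem \ref{thm:main}. Let $T$ be the median, let $X$ be uniform on $\{-1,0,1\}$, and let $Y=\one\{X=0\}$, $m(x;\beta)=\beta_0+\beta_1x$ and $\beta^*=0$. For $\eta\notin(0,1]$, the integrand in \eqref{eq:opt} is non-negative. For $\eta\in(0,1]$, $V(\eta,Y)$ is $-1/2$ if $X=0$ and $1/2$ otherwise, and if $\{x\mid m(x;\beta)\ge\eta\}$ contains $0$, it also contains $1$ or $-1$. So $\beta^*$ is universally optimal and $U=\emptyset$, but the prediction at $X=0$ is wrong.
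\end{example}

\begin{example}
Let $X$ be uniform on $[0,1]$ and $Y=X^2$. The model $\beta_0+\beta_1x$ for the mean contains the calibrated prediction $1/3$, but by Corollary \ref{cor:iff}(ii) it has no universally optimal parameter. Of the equivalence announced in the abstract of \citet{MuhlemannZiegel2025}, therefore, only the implication stated in their Theorem 3.2 is valid.
\end{example}

\section{Discussion}\label{sec:disc}

Optimality under all consistent loss functions is considerably more restrictive than T-calibration. In a smooth model with bounded gradient, misspecification that the gradient can see survives only on intervals where the predictions have a positive density, and for bounded residuals only where this density is locally bounded away from zero. By Theorem \ref{thm:sharp}, the distribution of the predictions does not confine it any further.

Some questions remain. For unbounded gradients, Theorem \ref{thm:main}(c) covers only null sets, and we do not know the exact exceptional set. Our characterization is in terms of the distribution of $Z$; for a particular model and design more may be true, as Corollary \ref{cor:iff}(ii) shows. Finally, all results concern exact optimality at the population level. A specification test based on them would require a version for approximately optimal parameters.

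\begin{thebibliography}{99}

\bibitem[B{\l}asiok et~al.(2023)]{BlasiokETAL2023}
J.~B{\l}asiok, P.~Gopalan, L.~Hu, and P.~Nakkiran. When does optimizing a proper loss yield calibration? In \emph{Advances in Neural Information Processing Systems}, 36, 2023.

\bibitem[Buja et~al.(2019)]{BujaETAL2019}
A.~Buja, L.~Brown, A.~K. Kuchibhotla, R.~Berk, E.~George, and L.~Zhao. Models as approximations II: A model-free theory of parametric regression. \emph{Statistical Science}, 34:545--565, 2019.

\bibitem[Casacuberta et~al.(2026)]{CasacubertaETAL2026}
S.~Casacuberta, P.~Gopalan, V.~Kanade, O.~Reingold, K.~Stavropoulos, and P.~Tankala. Multigroup fairness and omniprediction: Separations and equivalences. arXiv:2610.07374, 2026.

\bibitem[Cram\'er and Wold(1936)]{CramerWold1936}
H.~Cram\'er and H.~Wold. Some theorems on distribution functions. \emph{Journal of the London Mathematical Society}, 11:290--294, 1936.

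\bibitem[Ehm et~al.(2016)]{EhmETAL2016}
W.~Ehm, T.~Gneiting, A.~Jordan, and F.~Kr\"uger. Of quantiles and expectiles: Consistent scoring functions, Choquet representations and forecast rankings. \emph{Journal of the Royal Statistical Society: Series B}, 78:505--562, 2016.

\bibitem[Gneiting(2011)]{Gneiting2011}
T.~Gneiting. Making and evaluating point forecasts. \emph{Journal of the American Statistical Association}, 106:746--762, 2011.

\bibitem[Gneiting and Resin(2023)]{GneitingResin2023}
T.~Gneiting and J.~Resin. Regression diagnostics meets forecast evaluation: Conditional calibration, reliability diagrams, and coefficient of determination. \emph{Electronic Journal of Statistics}, 17:3226--3286, 2023.

\bibitem[Gopalan et~al.(2023)]{GopalanKimReingold2023}
P.~Gopalan, M.~P. Kim, and O.~Reingold. Swap agnostic learning, or characterizing omniprediction via multicalibration. arXiv:2302.06726, 2023.

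\bibitem[Gopalan et~al.(2025)]{GopalanETAL2025}
P.~Gopalan, K.~Stavropoulos, K.~Talwar, and P.~Tankala. Efficient calibration for decision making. arXiv:2511.13699, 2025.

\bibitem[H\'ebert-Johnson et~al.(2018)]{HebertJohnsonETAL2018}
\'U.~H\'ebert-Johnson, M.~P. Kim, O.~Reingold, and G.~N. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. In \emph{Proceedings of the 35th International Conference on Machine Learning}, 2018.

\bibitem[Jordan et~al.(2022)]{JordanETAL2022}
A.~I. Jordan, A.~M\"uhlemann, and J.~F. Ziegel. Characterizing the optimal solutions to the isotonic regression problem for identifiable functionals. \emph{Annals of the Institute of Statistical Mathematics}, 74:489--514, 2022.

\bibitem[M\"uhlemann and Ziegel(2025)]{MuhlemannZiegel2025}
A.~M\"uhlemann and J.~Ziegel. T-calibration in semi-parametric models. arXiv:2502.11727, 2025.

\bibitem[Noarov and Roth(2023)]{NoarovRoth2023}
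G.~Noarov and A.~Roth. The scope of multicalibration: Characterizing multicalibration via property elicitation. arXiv:2302.08507, 2023.

\bibitem[Patton(2020)]{Patton2020}
A.~J. Patton. Comparing possibly misspecified forecasts. \emph{Journal of Business \& Economic Statistics}, 38:796--809, 2020.

\bibitem[Rudin(1987)]{Rudin1987}
W.~Rudin. \emph{Real and Complex Analysis}. McGraw-Hill, New York, third edition, 1987.

\bibitem[Savage(1971)]{Savage1971}
L.~J. Savage. Elicitation of personal probabilities and expectations. \emph{Journal of the American Statistical Association}, 66:783--801, 1971.

\end{thebibliography}

\end{document}
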